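# Position Auctions without a User Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Position auctions for AI-generated content start from a click-through rate for each ad shown alone in each position. They then adopt a model of how ads shown together take clicks from one another, and their incentive guarantees depend on that model being right. We determine how much welfare a truthful auction can obtain without knowing the model. We assume that the user clicks at most once and that the standalone estimates bound the click probabilities from above. We also assume that an ad's estimate is accurate within a known constant factor whenever the other displayed ads have total estimate at most $1/2$. The multinomial logit model and the cascade model, in any reading order, satisfy these conditions.

Suppose that at most $K$ ads are shown, and that a click may earn its advertiser a rebate of at most $\rho$ times its bid. Among auctions that are individually rational and truthful in expectation under all such models at once, the best approximation ratio for welfare is
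$$\Theta\!\left(\frac{\Lambda}{\log\Lambda}\right),\qquad \Lambda=\max\{4,\ \min\{1/\rho,\ \log K\}\}.$$
Thus any fixed positive rebate rate permits a constant ratio, while the ratio without rebates is $\Theta(\log K/\log\log K)$. A polynomial-time auction attains the upper bound. The lower bound allows unlimited computation, and holds even for separable rates and cascade users whose only unknown feature is their priority order over ad–position pairs.

## 1 Introduction

In a classical position auction [Varian 2007; Edelman et al. 2007], the clicks an ad receives do not depend on the other ads on the page. Balseiro et al. [2025] extend this setting to ads placed inside AI-generated content. Their platform has a *standalone* click-through rate for every ad–position pair, and a user behavior model converts these rates into click probabilities when several ads appear together.

They solve winner determination exactly for the multinomial logit (MNL) model. For the cascade model with $m$ positions, they give a monotone $O(\log m)$-approximation and ask whether a constant is possible. Jiang et al. [2026] and Liu et al. [2026] have since obtained the factor two.

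Each of these auctions is built for one user model. A platform showing a newly generated response may not know which model applies, or in what order the user will consider the ads. This affects incentives in two ways. An allocation that is monotone under one model need not be monotone under another. Also, truthful payments depend on the clicks an advertiser would have received at lower bids, which the platform can then neither compute nor observe.

We therefore ask whether the user model is needed at all. Can one auction, given only the standalone rates, be truthful under a broad class of models and compete with a platform that knows the true one? The answer depends on whether the platform may sometimes pay an advertiser for a click, and we determine this dependence up to a constant factor.

### 1.1 Our Contribution

**Model Formalization.** In Section 2, we define *$\kappa$-admissible* user models. The user clicks at most once, and no ad exceeds its standalone estimate. An ad receives at least a $1/\kappa$ fraction of its estimate when the other displayed ads have total estimate at most $1/2$. MNL models, cascade models and their mixtures are 2-admissible. Larger $\kappa$ allows errors in the estimates themselves.

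**One Auction for All Admissible Models.** In Sections 3 and 4, we construct a polynomial-time pay-per-click auction that is exactly truthful in expectation under every $\kappa$-admissible model. With rebate rate $\rho$, its approximation ratio is $O(\kappa\log\kappa\cdot\Lambda/\log\Lambda)$ (Theorem 4.1). For fixed $\kappa$ and $\rho>0$, this is a single allocation rule that is monotone and constant-approximate for the entire class.

The main difficulty is that changing an advertiser's neighbors can reduce its clicks in an unknown way. Our rule ensures that a higher bid either leaves the distribution of its neighbors unchanged or moves it to a much better position.

**A Matching Lower Bound.** In Section 5, we show that every truthful and individually rational auction with rebate rate $\rho$ loses $\Omega(\Lambda/\log\Lambda)$ (Theorem 5.1). We require truthfulness only for cascade users with an unknown priority order. The payment identity is affine in the user model, so it extends to signed combinations of such users. These combinations include models that single out one group of positions for one advertiser. The rebate limit then restricts how quickly the advertiser can leave that group as its bid rises.

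**Further Consequences.** For independent regular values and fixed $\kappa$ and $\rho>0$, we also obtain a constant fraction of the optimal revenue (Corollary 4.5). Deterministic truthful and individually rational auctions lose $\Omega(\sqrt K)$ at every finite rebate rate (Proposition 5.5).

Our constants are large and not optimized, and we do not improve the factor two for a known cascade model. The lower bounds concern exact truthfulness. We leave the optimal ratios for revenue and for deterministic auctions open.

### 1.2 Related Work

*Position auctions with externalities.* Kempe and Mahdian [2008] and Aggarwal et al. [2008] study sponsored search with cascade users. The closest works to ours are Balseiro et al. [2025], Jiang et al. [2026] and Liu et al. [2026], which allow pair-specific rates and assume a known model. Our benchmark is a fractional version of the restricted welfare of Balseiro et al., who also group rates by powers of two. Liu et al. use the omission of ads to obtain monotonicity.

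*Payments with unknown click-through rates.* Babaioff et al. [2009] and Devanur and Kakade [2009] identify unobserved clicks as an obstacle to truthful learning. Gatti et al. [2014] study learning with cascade externalities. Babaioff, Kleinberg and Slivkins [2015] implement any monotone rule from one observation, using randomly lowered bids and rebates. Our payments adapt their idea. Wilkins and Sivan [2012] study the limits of such generic reductions and their use in pay-per-click auctions. Our upper bound must first supply a rule that is monotone for every admissible model, and our lower bound applies to arbitrary auctions.

*Other ingredients.* We combine a single-winner auction with a sample-based estimate of the optimum, following Dobzinski et al. [2006]. Our lower bound uses the consideration-set model of Manzini and Mariotti [2014]. Lemma 5.2 is an analogue of the fact that stochastic choice functions are signed mixtures of rankings [Dogan and Yildiz 2023].

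## 2 Model

There are $n$ advertisers and $m$ positions. An *edge* is a pair $e=(i,j)\in E=[n]\times[m]$. A *slate* is a matching $S\subseteq E$ with at most $K$ edges. Each edge has a public standalone estimate $p_e\in[0,1]$. Write
$$p(S)=\sum_{e\in S}p_e,\qquad p_i^*=\max_j p_{ij}.$$
We call $p(S)$ the *load* of $S$, and ignore advertisers with $p_i^*=0$. Advertiser $i$ has a private value $v_i\ge0$ per click and quasi-linear utility. Logarithms are to base two.

### 2.1 User Behavior Models

The user clicks at most one ad. A *user model* $\pi$ specifies, for each slate $S$, click probabilities $\pi_e(S)\ge0$ with $\sum_{e\in S}\pi_e(S)\le1$.

**Definition 2.1.** For $\kappa\ge2$, a user model is *$\kappa$-admissible* if, for every slate $S$ and $e\in S$,
$$\pi_e(S)\le p_e,\qquad\text{and}\qquad \pi_e(S)\ge p_e/\kappa\ \text{ whenever }\ p(S\setminus\{e\})\le\tfrac12 .$$

*Priority cascades.* Given a linear order $\succ$ on $E$, let
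$$\pi_e(S)=p_e\prod_{f\in S:\,f\succ e}(1-p_f).$$
Each ad attracts the user independently, and the user clicks the first attractive ad in the order. A fixed reading order of positions is a special case.

*MNL.* With $a_e=p_e/(1-p_e)$, let $\pi_e(S)=a_e/(1+\sum_{f\in S}a_f)$.

Both models satisfy $p_e\prod_{f\in S\setminus\{e\}}(1-p_f)\le\pi_e(S)\le p_e$. For MNL, the lower bound follows from $1+\sum a_f\le\prod(1+a_f)$. Hence both are 2-admissible, as are their mixtures.

Balseiro et al. also let the platform choose a rendering order. Our auction uses one fixed order. If every rendering order induces an admissible model, its guarantee also holds against the best order, since Lemma 4.2 bounds all of them. The users in our lower bounds ignore the rendering order.

### 2.2 Objectives

An *auction* receives the bids $b$ and the estimates $p$. It chooses a possibly random slate, observes which ad is clicked, if any, and charges payments. It is not given $\pi$.

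The auction is *truthful under $\pi$* if bidding $v_i$ maximizes advertiser $i$'s expected utility for all bids of the others. It is *individually rational* (IR) if this utility is nonnegative. Expectations are over the auction's coins and the click.

The auction has *rebate rate $\rho$* if advertiser $i$'s payment is always at least
$$-\rho\, b_i\cdot\mathbf 1[\text{$i$'s ad is clicked}].$$
Thus $\rho=0$ means that the platform never pays an advertiser. We put $\Lambda=\max\{4,\min\{1/\rho,\log K\}\}$, with $1/0=\infty$.

The auction is an *$\alpha$-approximation under $\pi$* if, for all $v$, its expected welfare is at least $1/\alpha$ times
$$\mathrm{OPT}_\pi(v)=\max_S\sum_{e=(i,j)\in S}v_i\,\pi_e(S).$$

Fix an advertiser and the other bids. Let $y(b)$ and $t(b)$ be its click probability and expected payment at bid $b$. By Myerson's characterization [1981], truthfulness together with $t(0)=0$ is equivalent to $y$ being nondecreasing and
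$$t(b)=b\,y(b)-\int_0^b y(z)\,dz. \tag{1}$$

## 3 Winner Determination and Reduction from Mechanism Design

In this section, we fix a scale $\lambda>0$ that does not depend on the participating advertisers' bids. Section 4 estimates it from a sample. We first give an allocation rule that is monotone in intermediate *reports*. We then turn bids into reports and define payments.

### 3.1 Winner Determination

For $p_e>0$, let $\hat p_e$ be $p_e$ rounded down to a power of two. Put $d=1+\lceil\log\kappa\rceil$ and fix a residue $\xi$ modulo $d$. An edge is *kept* if $p_e>0$ and $\log\hat p_e\equiv\xi\pmod d$. Distinct rounded rates of kept edges differ by a factor of at least $2\kappa$. Let $\hat p_i$ be the largest rounded rate among $i$'s kept edges, or zero if it has none.

**Algorithm 1.** The input consists of reports $r_i\in\{0\}\cup[\lambda,\,4\lambda/p_i^*]$.

1. Using the kept edges of advertisers with positive reports, find a slate $M$ that maximizes $\sum_{e=(i,j)\in M}r_i\hat p_e$. Break ties lexicographically. Let $F$ be its weight.
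2. Scan $M$ in order of position and split it into blocks. Add each edge to the current block if the load stays at most $1/2$, and otherwise start a new block with it.
3. Select at most one block, each with probability $g=\lambda/(\lambda+8F)$.
4. Display each ad $i$ of the selected block independently with probability $s_i=(\lambda+8r_i\hat p_i)/(33\lambda)$.

Two consecutive blocks have total load above $1/2$. The number of blocks is therefore at most $1+4p(M)\le1+8F/\lambda=1/g$, so Step 3 is well defined. Since $r_i\hat p_i\le4\lambda$, we have $s_i\in[1/33,1]$.

Every block is a singleton or has load at most $1/2$. Under any $\kappa$-admissible model, every displayed edge therefore satisfies
$$\hat p_e/\kappa\le\pi_e(S)\le2\hat p_e. \tag{2}$$

**Lemma 3.1.** *Under every $\kappa$-admissible model, an advertiser's click probability in Algorithm 1 is nondecreasing in its report.*

*Proof.* Raise $i$'s report from $r$ to $r'$, and use primes for the resulting quantities. We may assume that $i$ is matched in $M$. Let $a$ and $a'$ be its rounded rates in $M$ and $M'$, with zero meaning unmatched. Adding the two optimality inequalities gives $(r'-r)(a'-a)\ge0$, so $a'\ge a>0$.

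The probability that $i$ is displayed is
$$g s_i=\frac{\lambda+8r\hat p_i}{33(\lambda+8F)}.$$
We have $F\ge r\hat p_i$ and $F'\le F+(r'-r)\hat p_i$. Adding the same positive amount to the numerator and denominator of a fraction at most one cannot decrease it. Hence $g's_i'\ge gs_i$.

It remains to compare the click probabilities conditional on display. If $a'>a$, then $a'/\kappa\ge2a$, and (2) gives the comparison.

If $a'=a$, both slates are optimal at both reports, so tie-breaking gives $M'=M$. The blocks are unchanged, as are the probabilities $s_k$ for $k\ne i$. Conditional on displaying $i$, the displayed slate has the same distribution at both reports. ∎

**Lemma 3.2.** *Suppose that $r\le v$, and let $V=\sum_{e=(i,j)\in M}v_i\hat p_e$. Under every $\kappa$-admissible model, Algorithm 1 has expected welfare at least*
$$\frac1{33\kappa}\cdot\frac{V}{1+8V/\lambda}.$$

*Proof.* Each edge of $M$ is displayed with probability at least $g/33$. Apply (2) and $F\le V$. ∎

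### 3.2 Reports and Payments

Give advertiser $i$ a ladder with rungs $\beta_i2^k$, for all integers $k\ge0$ with $\beta_i2^k\le4\lambda/p_i^*$, where
$$\beta_i=\lambda\max\{1,\ 1/(2Kp_i^*)\}.$$
Rung $0$ always exists, and every index is at most $J=\lfloor\log(8K)\rfloor$.

We mark rungs at random, independently of the bids and independently across advertisers. With probability $1/2$, no rung is marked. Otherwise, we use whichever of the following schemes has the larger parameter $\delta$.

- *Single mark*, with $\delta=1/(2J)$. Exactly one rung is marked. Each rung $k\ge1$ is chosen with probability $\delta$, and rung $0$ with the remaining probability.
- *Independent marks*, with $\delta=\min\{\rho,1\}/4$. Rung $0$ is marked, and each other rung is marked independently with probability $\delta$.

Thus $\delta\le1/4$ and $\delta=\Theta(1/\Lambda)$. The report $r_i$ is the highest marked rung that is at most $b_i$, or zero if there is none.

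Let $q_k(b)$ be the probability that bid $b$ produces rung $k$ as the report. When this happens, the advertiser pays
$$b-\frac1{q_k(b)}\int_0^b q_k(z)\,dz \tag{3}$$
if its ad is clicked, and nothing otherwise. This price does not involve the user model.

**Lemma 3.3.** *Algorithm 1 with these reports and prices has rebate rate $\rho$. It is truthful and IR under every $\kappa$-admissible model. With the single-mark scheme, it is truthful and IR under every user model.*

*Proof.* Fix the other reports, and let $y_k$ be $i$'s click probability when it reports rung $k$. For each marking, the report is nondecreasing in the bid. By Lemma 3.1, $y(b)=\sum_kq_k(b)y_k$ is nondecreasing.

If $q_k(b)=0$, then $q_k$ vanishes on $[0,b]$. The expected payment is therefore
$$\sum_k y_k\Big(b\,q_k(b)-\int_0^bq_k(z)\,dz\Big),$$
which is (1). This proves truthfulness. The price (3) is at most $b$, which gives IR.

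With a single mark, (3) equals the value of the marked rung. Given the marking, the bid only determines whether the advertiser accepts this price. Truthfulness then needs no assumption on the user, and there are no rebates.

With independent marks, let $u\ge1$ be an integer and $z\in[2^{-u}b,\,2^{1-u}b)$. At most $u$ rungs lie in $(z,b]$, so $q_k(z)\le(1-\delta)^{-u}q_k(b)$. Hence
$$\frac1{b\,q_k(b)}\int_0^bq_k(z)\,dz\le\sum_{u\ge1}\big(2(1-\delta)\big)^{-u}=\frac1{1-2\delta}\le1+4\delta\le1+\rho .$$
The price is thus at least $-\rho b$. ∎

## 4 Approximately Optimal Auctions for Admissible Models

**Theorem 4.1.** *For every $\kappa\ge2$ and $\rho\ge0$, there is a randomized polynomial-time pay-per-click auction with rebate rate $\rho$ that, under every $\kappa$-admissible user model,*

- *is truthful and IR, and*
- *is an $O(\kappa\log\kappa\cdot\Lambda/\log\Lambda)$-approximation.*

*For $\rho=0$, it is truthful and IR under every user model.*

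Section 4.1 gives a benchmark and the auction. Section 4.2 proves the welfare guarantee, and Section 4.3 treats revenue.

### 4.1 The Benchmark and the Auction

Let $\mathcal P$ be the convex hull of the slates' indicator vectors. It is the bipartite matching polytope with the additional constraint $\sum_ex_e\le K$. Define
$$U(v)=\max\Big\{\sum_{e=(i,j)}v_ip_ex_e\ :\ x\in\mathcal P,\ \sum_ep_ex_e\le1\Big\}.$$

**Lemma 4.2.** *Every $\kappa$-admissible model satisfies $\mathrm{OPT}_\pi(v)\le U(v)$.*

*Proof.* Given a slate $S$, set $x_e=\pi_e(S)/p_e$ for $e\in S$ with $p_e>0$, and $x_e=0$ elsewhere. This vector is feasible, and its objective value is the welfare of $S$. ∎

**Algorithm 2.** Run one of the following two branches, each with probability $1/2$.

- *Single ad.* Show the advertiser with the highest positive score $b_ip_i^*$ alone in its best position, breaking ties by index. Its price per click is the second-highest score divided by $p_i^*$.
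- *Several ads.* Put each advertiser in a sample $H$ independently with probability $1/2$. Let $\lambda=U(b_H)/8$, where $b_H$ sets the bids outside $H$ to zero. If $\lambda=0$, show nothing. Otherwise, choose $\xi$ uniformly and run the auction of Section 3 on the advertisers outside $H$.

The first branch is a threshold auction under any user model. In the second, sampled advertisers receive and pay nothing, and the others cannot affect $\lambda$. Lemma 3.3 thus gives all the incentive and rebate claims of Theorem 4.1.

The computation consists of a linear program, a maximum-weight matching with a cardinality bound, and the finite sums in (3). It takes polynomial time.

### 4.2 Welfare Guarantee

Fix truthful bids $v$ and write $U=U(v)>0$. If some $v_ip_i^*$ exceeds $U/8$, the first branch already yields welfare at least $U/(8\kappa)$. We therefore assume that
$$v_ip_i^*\le U/8\quad\text{for all }i. \tag{4}$$

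**Lemma 4.3.** *Under (4), the following holds with probability at least $1/2$ over $H$. We have $U/32\le\lambda\le U/8$, and there is a slate $T$ with*
$$U/16\le\sum_{e=(i,j)\in T}v_ip_e\le U/4$$
*whose advertisers all lie outside $H$ and satisfy $\beta_i\le v_i\le4\lambda/p_i^*$.*

*Proof.* Let $x$ attain $U$, and put $w_i=v_i\sum_jp_{ij}x_{ij}\le U/8$. The sum $w(H)=\sum_{i\in H}w_i$ has mean $U/2$ and variance $\sum_i w_i^2/4\le U^2/32$. By Chebyshev's inequality, $w(H)\in[U/4,3U/4]$ with probability at least $1/2$. Assume this event.

Since $w(H)\le U(v_H)\le U$, the bounds on $\lambda$ follow. Together with (4), they give $v_i\le4\lambda/p_i^*$ for every $i$.

Advertisers with $v_i<\lambda$ contribute at most $\lambda$ to $\sum_iw_i$, because $\sum_ep_ex_e\le1$. Those with $v_ip_i^*<\lambda/(2K)$ contribute at most $\lambda/2$, because $\sum_ex_e\le K$. The advertisers outside $H$ with $v_i\ge\beta_i$ therefore contribute at least $U/4-3\lambda/2\ge U/16$.

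As $x\in\mathcal P$, some slate on these advertisers has $\sum v_ip_e\ge U/16$. Delete edges while this sum exceeds $U/4$. By (4), it remains at least $U/16$. ∎

Fix such $H$ and $T$, and put
$$h=\big\lfloor\tfrac12\log(1/\delta)\big\rfloor\ge1,\qquad \Gamma=2^h .$$
Since $h\le\Gamma\le\delta^{-1/2}$, we have $h\delta\le1/\Gamma$.

A report may be within a constant factor of the true value with probability only $\Theta(\delta)$. The next lemma gains a further factor $h$. If a position faces little competition, a much lower report suffices to obtain a comparable position. If it faces substantial competition, the competitors supply the welfare.

**Lemma 4.4.** *Fix $\xi$, let $T_\xi$ be the kept edges of $T$, and put $\tau_\xi=\sum_{e=(i,j)\in T_\xi}v_i\hat p_e$. The expected welfare of the second branch, conditional on $H$ and $\xi$, is at least $h\delta\,\tau_\xi/(9000\kappa)$.*

*Proof.* We first show that every advertiser in $T$ satisfies
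$$\Pr[r_i=0]\ge\tfrac12,\qquad \Pr[r_i\ge v_i/\Gamma]\ge h\delta/4. \tag{5}$$
The first bound holds by construction. For the second, let $k$ be the index of the highest rung at most $v_i$. This rung exceeds $v_i/2$, since $\beta_i\le v_i\le4\lambda/p_i^*$. It suffices that some rung with index in $(k-h,k]$ be marked. If $k<h$, this range contains rung $0$, which is marked with probability at least $1/4$. Otherwise, under either scheme, the probability is at least $\frac12(1-(1-\delta)^h)\ge h\delta/4$.

For $e=(i,j)\in T_\xi$, let $F_{-i}$ be the optimum in Step 1 of Algorithm 1 without advertiser $i$. Let $F_{-e}$ be the optimum without $i$, without position $j$, and with at most $K-1$ edges. The opportunity cost
$$\gamma_e=F_{-i}-F_{-e}\ge0$$
depends only on the other reports. We use two facts about it.

*(a) If $r_i>0$ and $r_i\hat p_e\ge2\gamma_e$, then $i$ has rounded rate at least $\hat p_e/2$ in $M$.* If that rate is $a$, then
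$$F_{-i}+r_ia\ \ge\ F\ \ge\ F_{-e}+r_i\hat p_e\ \ge\ F_{-i}+r_i\hat p_e/2 .$$

*(b) The sum of $\gamma_e$ over the edges $e=(i,j)\in T_\xi$ with $r_i=0$ is at most $2F$.* For such an edge, $F_{-i}=F$. Delete from $M$ its edge at position $j$, if there is one. If $K$ edges remain, delete the lightest. This shows that $\gamma_e$ is at most $F/K$ plus the weight of $M$ at position $j$. Now sum over the at most $K$ distinct positions of $T_\xi$.

Call $e$ *cheap* if $\gamma_e\le v_i\hat p_e/(2\Gamma)$, and define
$$Z=\sum_{e=(i,j)\in T_\xi}v_i\hat p_e\Big(\tfrac12\,\mathbf 1[e\text{ cheap},\ r_i\ge v_i/\Gamma]+\tfrac1{4\Gamma}\,\mathbf 1[e\text{ not cheap},\ r_i=0]\Big).$$
With $V$ as in Lemma 3.2, fact (a) shows that the first terms sum to at most $V$. By (b), the second terms sum to at most $F\le V$. Thus $V\ge Z/2$.

Also, $Z\le\tau_\xi/2\le U/8\le4\lambda$. Given the reports, Lemma 3.2 therefore yields expected welfare at least
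$$\frac1{33\kappa}\cdot\frac{Z/2}{1+4Z/\lambda}\ge\frac{Z}{1122\,\kappa}.$$
Whether $e$ is cheap is independent of $r_i$. By (5),
$$\mathbb E[Z]\ge\tau_\xi\min\Big\{\frac{h\delta}8,\ \frac1{8\Gamma}\Big\}=\frac{h\delta\,\tau_\xi}8 .$$
The lemma follows. ∎

*Proof of Theorem 4.1.* Only the approximation ratio under (4) remains. Rounding loses at most a factor two, and each edge with $p_e>0$ is kept with probability $1/d$. Hence $\mathbb E_\xi[\tau_\xi]\ge U/(32d)$.

By Lemmas 4.3 and 4.4, the expected welfare is $\Omega(h\delta\,U/(\kappa d))$. We have $h\delta=\Theta(\log\Lambda/\Lambda)$ and $d=O(\log\kappa)$. Lemma 4.2 completes the proof. ∎

### 4.3 Revenue Maximization

Suppose that values are independent, with known distributions $G_i$. Call them *regular* if each has a positive density on an interval starting at zero, and the virtual value $\phi_i(v)=v-(1-G_i(v))/G_i'(v)$ is continuous and strictly increasing there.

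**Corollary 4.5.** *For fixed $\kappa$ and independent regular values, there is an auction with rebate rate $\rho$ that is truthful and IR under every $\kappa$-admissible model. Under each such model, its expected revenue is within a factor*
$$O\big(\min\{1+1/\rho,\ \log K/\log\log K\}\big)\qquad(K\ge4)$$
*of that of the optimal truthful and IR auction that knows the model.*

The proof is in Appendix A.

## 5 Lower Bounds in the Cascade Model

**Theorem 5.1.** *For every $K$ and $\rho\ge0$, there is an instance in which $p_{ij}$ depends only on $j$ and the following holds. If an auction has rebate rate $\rho$ and is truthful and IR under all priority cascades, then its approximation ratio under each priority cascade is $\Omega(\Lambda/\log\Lambda)$.*

Priority cascades are 2-admissible, so Theorem 4.1 is tight for every fixed $\kappa$.

The loss comes from not knowing the model. A platform that knows $\pi$ can use the constant-approximate allocation of Theorem 4.1 for $\rho=1$, and charge the nonnegative price $t(b)/y(b)$ given by (1).

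### 5.1 Extrapolating the Payment Identity

Throughout this section, $0<p_e<1$ for all $e$. All priority cascades give a slate $S$ the same total click probability
$$c(S)=1-\prod_{e\in S}(1-p_e).$$
Call a user model *balanced* if $\sum_{e\in S}\pi_e(S)=c(S)$ for every $S$. A balanced model need not be admissible.

**Lemma 5.2.** *Every balanced model is an affine combination of priority cascades.*

*Proof.* Let $\mathcal D$ be the linear span of the differences between priority cascades. Fix a slate $S_0$ and distinct $e,f\in S_0$. It suffices to show that $\mathcal D$ contains the array that moves one unit from $f$ to $e$ on $S_0$ and is zero on all other slates. Such arrays span all arrays that sum to zero on every slate.

For $Q\subseteq E\setminus\{e,f\}$, take an order that lists $Q$, then $e$, then $f$, and then the remaining edges. Subtract the cascade obtained by exchanging $e$ and $f$. The difference vanishes on $S$ unless $e,f\in S$. In that case, it moves
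$$p_ep_f\prod_{g\in Q}\big(1-p_g\mathbf 1[g\in S]\big)$$
from $f$ to $e$.

The functions $1$ and $1-p_gx_g$ span all functions of one bit $x_g$. As $Q$ varies, the products above therefore span all functions of the set $S\setminus\{e,f\}$. Choose the combination that gives the indicator of $S_0\setminus\{e,f\}$. ∎

**Lemma 5.3.** *Suppose that an auction with finite rebate rate $\rho$ is truthful and IR under all priority cascades. Fix an advertiser and the other bids. Under every balanced model, (1) holds, and for $0<a\le B$,*
$$\frac1a\int_0^ay(z)\,dz\ \le\ (1+\rho)\,(B/a)^{\rho/(1+\rho)}\,y(B). \tag{6}$$

*Proof.* At bid zero, the rebate limit gives $t(0)\ge0$ and IR gives $t(0)\le0$. Hence (1) holds under every priority cascade.

The distribution of the slate does not depend on $\pi$. Neither does the expected payment conditional on the slate and the click outcome. These conditional expectations are finite for slates of positive probability, since every outcome has positive probability under a priority cascade. Thus $y(b)$ and $t(b)$ are affine in $\pi$. By Lemma 5.2, identity (1) holds under every balanced model. The function $y$ is then measurable, though it need not be monotone.

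The rebate limit holds for each click outcome, so $t(b)\ge-\rho\,b\,y(b)$ under every user model. Writing $u(b)=\int_0^by(z)\,dz$, we obtain
$$u(b)\le(1+\rho)\,b\,y(b).$$
Since $u$ is absolutely continuous and $u'=y$ almost everywhere, $u(b)\,b^{-1/(1+\rho)}$ is nondecreasing on $(0,\infty)$. Therefore
$$u(a)/a\le(B/a)^{\rho/(1+\rho)}\,u(B)/B .$$
Applying the previous inequality at $B$ gives (6). ∎

### 5.2 The Hard Instance

We may assume that $\Lambda\ge6$, since otherwise Theorem 5.1 is trivial. Then $2^\Lambda\le K$ and $\rho\Lambda\le1$. Let $L\ge2$ be the largest integer with $(2L)^{L+1}\le2^\Lambda$, so that $L=\Theta(\Lambda/\log\Lambda)$.

For $\ell=1,\dots,L$, put $N_\ell=(2L)^\ell$ and $\theta_\ell=L^{-\ell}$. Take $n=m=\sum_\ell N_\ell\le K$ and $\varepsilon=1/n$. *Tier $\ell$* consists of $N_\ell$ positions, each with standalone rate $p_\ell=\varepsilon2^{-\ell}$ for every advertiser. Every slate has load at most $1/2$, and
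$$N_k\,\theta_k\,p_\ell=\varepsilon\,2^{k-\ell}. \tag{7}$$

Draw the values independently. An advertiser has *type $k$* with probability $N_k/n$, and its value is then uniform on $[\theta_k,2\theta_k]$. All values are at most $B=2/L$.

Call a slate *busy* if $c(S)\ge L\varepsilon$. No singleton is busy. Fix an advertiser $i$ and the other bids. Let $Q_\ell(b)$ be the probability that, at bid $b$, it appears in tier $\ell$ of a busy slate. Let $\bar Q_{k\ell}$ be the average of $Q_\ell$ over $[\theta_k,2\theta_k]$.

**Lemma 5.4.** *For an auction as in Theorem 5.1, and for all $k$ and $\ell$,*
$$\bar Q_{k\ell}\le8\,Q_\ell(B)+4/L .$$

*Proof.* Define a balanced model as follows. On a slate containing $i$ and some other ad, give $i$ click probability $L\varepsilon$ if the slate is busy and $i$ is in tier $\ell$, and zero otherwise. Give the rest of $c(S)$ to another ad. On all remaining slates, use a fixed priority cascade.

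Singletons contribute at most $\varepsilon/2$ to $i$'s click probability, so
$$L\varepsilon\,Q_\ell(b)\le y(b)\le L\varepsilon\,Q_\ell(b)+\varepsilon/2 .$$
Apply (6) with $a=2\theta_k$. We have $B/a\le2^\Lambda$, $\rho\Lambda\le1$ and $\rho\le1$, so the coefficient of $y(B)$ is at most $4$. Hence
$$\tfrac12L\varepsilon\,\bar Q_{k\ell}\le\frac1a\int_0^ay(z)\,dz\le4L\varepsilon\,Q_\ell(B)+2\varepsilon . \qquad∎$$

*Proof of Theorem 5.1.* Fix any priority cascade as the true model.

The number $X_k$ of advertisers of type $k$ has mean $N_k\ge4$ and variance at most $N_k$. Thus $\mathbb E\min\{X_k,N_k\}\ge N_k-\sqrt{N_k}\ge N_k/2$. Place as many type-$k$ advertisers as possible in tier $k$. Each is clicked with probability at least $p_k/2$, so (7) gives
$$\mathbb E[\mathrm{OPT}_\pi(v)]\ge L\varepsilon/4 .$$

We split the auction's expected welfare into three parts.

- *Slates that are not busy.* They contribute at most $B\cdot L\varepsilon=2\varepsilon$.
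- *Type $k$ in tier $\ell<k$.* These placements contribute at most $\sum_\ell N_\ell p_\ell\cdot2\theta_\ell/L=2\varepsilon$.
- *Type $k$ in tier $\ell\ge k$ of a busy slate.* Condition on the bids other than $i$'s. By (7), Lemma 5.4 and $\sum_\ell Q_\ell(B)\le1$, advertiser $i$ contributes at most
$$\sum_\ell\sum_{k\le\ell}\frac{N_k}n\,2\theta_k\,p_\ell\,\bar Q_{k\ell}\ \le\ \frac{4\varepsilon}n\sum_\ell\Big(8Q_\ell(B)+\frac4L\Big)\ \le\ \frac{48\varepsilon}n .$$

The expected welfare is therefore at most $52\varepsilon$. The approximation ratio is at least $L/208=\Omega(\Lambda/\log\Lambda)$. ∎

### 5.3 Admissibility and Randomization Are Needed

Rebates do not permit a constant ratio if truthfulness is required under *every* user model. In that case, $y$ is nondecreasing under every balanced model, so (6) holds with coefficient $1$. The proof above, with $\Lambda=\log K$, gives a loss of $\Omega(\log K/\log\log K)$ under priority cascades, whatever payments are allowed. Theorem 4.1 with $\rho=0$ matches this bound.

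Deterministic auctions lose much more.

**Proposition 5.5.** *For every $K\ge2$, there is an instance with the following property. Any deterministic auction with a finite rebate rate that is truthful and IR under all priority cascades has approximation ratio at least $\sqrt K/4$ under each of them.*

The proof is in Appendix A.

## Appendix A. Missing Proofs of Sections 4 and 5

*Proof of Corollary 4.5.* Write $\phi_i^+=\max\{\phi_i,0\}$. By Myerson's identity, a truthful auction satisfying (1) earns its expected virtual welfare. No truthful and IR auction earns more than
$$R^*=\mathbb E[\mathrm{OPT}_\pi(\phi^+(v))].$$
Algorithm 2 never displays an advertiser whose input bid is zero.

For the second bound, run Algorithm 2 with $\rho=0$ on the inputs $\phi_i^+(b_i)$, and replace each threshold price $\theta$ by $\phi_i^{-1}(\theta)$. This is again a threshold auction without rebates. By Theorem 4.1, its expected virtual welfare is $\Omega(R^*\log\log K/\log K)$.

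For the first bound, let $\rho>0$ and $\eta=\rho/(1+\rho)$. We use the self-resampling of Babaioff et al. [2015]. Independently for each advertiser, replace its bid $b$ by $z\le b$, where
$$\Pr[z=b]=\eta,\qquad \Pr[z\le a]=(1-\eta)(a/b)^\eta\quad(0\le a<b).$$
A zero bid is left unchanged. Run the allocation of Algorithm 2 for rebate parameter $1$ on the inputs $\phi_i^+(z_i)$. Per click, charge $b$ if $z=b$, and pay the advertiser $\rho b$ otherwise.

Let $y(z)$ be the advertiser's click probability at the resampled bid $z$, which is nondecreasing. Put
$$A(b)=\eta\,b^{-\eta}\int_0^ba^{\eta-1}y(a)\,da .$$
The overall click probability $Y(b)=\eta y(b)+(1-\eta)A(b)$ is nondecreasing. Since $(bA(b))'=Y(b)$ almost everywhere, the expected payment is
$$\eta b\,y(b)-\rho b(1-\eta)A(b)=bY(b)-bA(b)=bY(b)-\int_0^bY(a)\,da .$$
The auction is therefore truthful and IR.

Every displayed advertiser has $\phi_i(v_i)\ge\phi_i(z_i)>0$. By Theorem 4.1, the expected virtual welfare is $\Omega(\mathbb E[\mathrm{OPT}_\pi(\phi^+(z))])$. Evaluating the slate that is optimal for $\phi^+(v)$ shows that this expectation is at least $\eta R^*$. Choose the auction with the better guarantee. ∎

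*Proof of Proposition 5.5.* Let $n=m=K$, $\varepsilon=1/(2K)$ and $B=2K$. One position has standalone rate $\varepsilon$, and the others have rate $\varepsilon/\sqrt K$. Every slate has load at most $1/2$.

Fix $i$ and the other bids, and let $S(z)$ be the slate chosen at bid $z$. Let $S\ne S(B)$ be a slate containing $i$ and another ad. Take two balanced models that agree on all slates except $S$, where they give $i$ different click probabilities. They have the same $y(B)$ and $t(B)$. By Lemma 5.3, both satisfy (1). Hence $\{z\le B:S(z)=S\}$ has measure zero.

By Fubini's theorem, there is a profile $v\in[1,2]^K$ at which one of the following holds.

- *At most one ad is shown.* The welfare is at most $2\varepsilon$, while filling all positions gives at least $\varepsilon\sqrt K/2$.
- *At least two ads are shown, and the slate is unchanged when any one displayed advertiser raises its bid to $B$.* Raise the value of an advertiser in a position of rate $\varepsilon/\sqrt K$ to $B$. The welfare at the new profile is at most
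$$B\varepsilon/\sqrt K+2\varepsilon+2\varepsilon\sqrt K\le6\varepsilon\sqrt K .$$
Showing that advertiser alone in the best position gives $2K\varepsilon$.

In both cases, the ratio is at least $\sqrt K/4$. ∎
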